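# How Many Users Does Distributed Wideband Sensing Need When Receivers Share Their Sensing Matrices?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cooperating users can recover spectrum occupancy from a fixed number $M$ of measurements each when every user draws its own sensing matrix. We determine the cost of allowing only $L$ distinct matrices. The $N$ bands are occupied independently, each with probability at most $1/2$, and the occupancy has mean size $K$ and entropy $H$. Amplitudes are independent Rayleigh-faded Gaussians with a common, known mean power. Suppose that $K/L$ grows faster than every power of $\ln N$ and that the sensing SNR is known and bounded below. We prove that the least number $J$ of users needed for exact recovery satisfies**

$$\ln J\sim\Big(4(M+1)!\,\frac HL\Big)^{\frac1{M+1}}\Big(\frac{M}{M+1}\ln\frac KL\Big)^{\frac M{M+1}}.$$

**For column-weighted $\pm1$ matrices, the answer is $\ln J\sim\sqrt{2^{3-M}(H/L)\ln(K/L)}$. The lower bounds hold for all matrices in the respective class and all decoders, even without noise. The matching construction works even for $L=M=1$, but requires high-precision column weights.**

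***Index Terms*—Cooperative spectrum sensing; distributed compressive sampling; non-uniform sensing matrices; strong converse.**

## I. Introduction

A compressive wideband receiver needs one hardware branch per measurement, so it may have far fewer measurements than there are occupied bands. Khalfi, Elmaghbub and Hamdaoui [1], building on [2], address this through cooperation among secondary users (SUs). Their signals are Rayleigh-faded Gaussians, and their sensing matrices have random signs and non-uniform column weights. Their main theorem states that $M>1$ measurements per SU suffice as the number $J$ of SUs tends to infinity.

That result leaves three questions.

- *Receiver diversity:* The proof averages over a fresh matrix for each SU. Can the SUs share a few matrices, or just one, and how many SUs are then needed?
- *Non-uniform design:* What is the most that column weights and occupancy statistics can contribute when matrices are shared?
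- *Fading:* Fading makes the amplitudes non-Gaussian. Does this help or hurt?

We answer these questions for fixed $M$, in the model and asymptotic regime of Section II. The contributions are:

- We construct $L$ matrices and a recovery algorithm that succeed when the signal law and noise level are known and the sensing SNR is bounded below. A single one-row matrix is enough.
- We prove a strong converse for every choice of $L$ matrices. It matches the construction in the leading constant of $\ln J$, both for real matrices and for weighted sign matrices. To leading order, occupancy heterogeneity enters only through the entropy.
- We show that fading and weighting are both needed to reach the threshold for real matrices. Without fading, $\ln J$ is at least of order $H/L$. With equal-norm columns, $M\ge2$ branches do no better, in the order of $\ln J$, than $M-1$ weighted branches.

Section II gives the model and Section III reviews earlier work. Section IV proves the threshold. Section V evaluates the roles of fading and weighting, and Section VI concludes.

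## II. Wideband Spectrum Sensing Model

Band $i\in\{1,\dots,N\}$ belongs to the occupied set $\Omega$ independently, with known probability $p_i\in(0,1/2]$. This covers block-heterogeneous occupancy as in [1]. Let $\pi$ be the law of $\Omega$, and put

$$K=\sum_i p_i,\qquad H=-\sum_i\big[p_i\ln p_i+(1-p_i)\ln(1-p_i)\big].$$

There are $L$ receiver *types*, with matrices $\Psi_1,\dots,\Psi_L\in\mathbb R^{M\times N}$. The matrices and the type $\ell(j)$ of each SU are chosen in advance. SU $j$ observes

$$y_j=\Psi_{\ell(j)}(x_j+w_j),\qquad x_{j,i}=\mathbf 1\{i\in\Omega\}\,g_{j,i}\,\xi_{j,i}. \tag{1}$$

Here $w_j\sim\mathcal N(0,N_0I)$, the symbol $\xi_{j,i}$ is standard Gaussian, and $g_{j,i}$ is Rayleigh with $\mathbb E g_{j,i}^2=2$. All these variables are independent of one another and of $\Omega$. In particular, the symbols are independent across SUs, as when SUs sense in different symbol periods. An occupied band has characteristic function

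$$\mathbb E e^{-t^2g^2/2}=\frac1{1+t^2}=\exp\int_{\mathbb R}(\cos tv-1)\frac{e^{-|v|}}{|v|}\,dv. \tag{2}$$

A decoder knows the model and the matrices, receives every $y_j$, and succeeds if it outputs $\Omega$ exactly.

Write $k=K/L$. **Throughout, $M\ge1$ is fixed, $N\to\infty$, and**

$$\ln k/\ln\ln N\to\infty. \tag{3}$$

For example, (3) holds if $K\ge N^{c}$ and $L\le K^{1-c}$ for some $c>0$.

We consider two classes of matrices, each with two associated constants.

| Class | Allowed columns | $d$ | $A$ |
|---|---|---|---|
| Real | any vector in $\mathbb R^M$ | $M$ | $1/(2\cdot M!)$ |
| Weighted sign | nonnegative multiples of vectors in $\{\pm1\}^M$ | $1$ | $2^{M-2}$ |

The second class contains the matrices of [1]. Weights may vanish and may depend on the type. Define $\lambda$, $r$ and $\Lambda$ by

$$\lambda=\frac d{d+1}\ln k,\qquad \frac{A\lambda r^{d+1}}{2(d+1)}=\frac HL,\qquad \Lambda=r\lambda. \tag{4}$$

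For the two classes, $\Lambda$ equals the two expressions in the abstract. Since $K\ln2\le H\le K\ln(eN/K)$, condition (3) gives

$$\ln N=k^{o(1)},\qquad r=k^{1/(d+1)+o(1)},\qquad \Lambda=k^{1/(d+1)+o(1)}. \tag{5}$$

## III. Current Approaches and their Limitations

### A. A Different Matrix for Every User

Baron et al. [2] proved asymptotic support recovery from a fixed number of Gaussian measurements per sensor. Ramesh, Murthy and Tyagi [3] showed that $\Theta\big((K/M)^2\ln(K(N-K))\big)$ users are necessary and sufficient for Gaussian signals and Gaussian matrices when $(\ln K)^2\le M<K/2$. Like [1], these works use independent matrices, so $L=J$.

### B. Shared Matrices

With one matrix, covariance methods recover up to order $M^2$ sources [4], [5]. Higher-order cumulants resolve more non-Gaussian sources [6]. These results do not give the number of users needed when $M$ is fixed and $K$ grows.

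The closest lower bound we know is due to Anderson et al. [7]. In fixed dimension, they find two subsets of a random point set that support Gaussian mixtures at stretched-exponentially small distance. They transfer this to independent component analysis with Poisson sources. Xiao et al. [8] study the difficulty of estimating the rotation of equally spaced mixing directions in the plane.

Both works concern particular hard configurations. Here the designer chooses the columns, so the lower bound must hold for every design. We also need a design that attains it.

## IV. The Number of Users Needed

### A. The Proposed Design and Recovery Approach

The data reveal the power sums of the occupied columns, with a precision that falls as the degree rises. We place the columns near interpolation nodes and encode band identities in small changes of their weights. These changes have several scales, which are decoded from coarse to fine.

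Fix $\varepsilon\in(0,1)$ and an integer $Q\ge3$. Put

$$n_0=\Big\lceil\frac{(1+\varepsilon)r}{2(Q-2)}\Big\rceil,\qquad n=Qn_0,\qquad \rho=\sqrt{n/k},\qquad \eta=\rho^{2n_0}.$$

Each type is given to $J_0=\lceil\eta^{-2Q}\rceil$ SUs. By (5),

$$\ln(1/\eta)=(1+o(1))\,n_0\lambda. \tag{6}$$

In Sections IV-A and IV-B, $X\lesssim Y$ means $X\le e^{Cn}Y$ with $C$ independent of $N$. Thus $N\lesssim1$, while $e^{Cn}\eta^{c}\to0$ for all fixed $C,c>0$.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Call $P$ *admissible* if $P(-a)=P(a)$ and $P(0)=0$.

**Lemma 1.** *For either class there are increasing sets $\mathcal C_\nu\subset[-1,1]^M$ of allowed columns, $M\le\nu\le n$, with $|\mathcal C_\nu|\sim A(2\nu)^d$ as $\nu\to\infty$. For each $c\in\mathcal C_\nu$ there is an admissible $P_{\nu,c}$ of degree at most $2\nu$ such that $\|P_{\nu,c}\|\lesssim1$ and*

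$$P_{\nu,c}(c')=\mathbf 1\{c'=c\}\qquad(c'\in\mathcal C_\nu).$$

*Proof.* For $|z|\le m\le n$, the Lagrange polynomial $e_{m,z}$ of the node $z/n$ in $\{-m,\dots,m\}/n$ satisfies

$$\|e_{m,z}\|\le\frac{(2n)^{2m}}{(m+z)!\,(m-z)!}\le\Big(\frac{(2n)^m}{m!}\Big)^2\le e^{4n}. \tag{7}$$

For the real class, take $\mathcal C_\nu=\{z/n:z\in\mathbb Z^M,\ \|z\|_1\le\nu,\ z_1>0\}$, which has the stated size. Let $I_m$ denote interpolation on $\{-m,\dots,m\}/n$, with $I_{-1}=0$. Following Smolyak [9], apply

$$\sum_{m_1+\dots+m_M\le\nu}\ \bigotimes_{h=1}^M(I_{m_h}-I_{m_h-1})$$

to the indicator $F$ of $\{c,-c\}$. The result has degree at most $2\nu$ and, by (7), norm $\lesssim1$. At a point $z/n$ with $\|z\|_1\le\nu$, every term with some $m_h>|z_h|$ vanishes. The other terms telescope to $F(z/n)$. The even part of this polynomial is the required $P_{\nu,c}$.

For the weighted sign class, put $m=\nu-M+1$ and take

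$$\mathcal C_\nu=\{zv/n:\ z\in\{1,\dots,m\},\ v\in\{\pm1\}^M,\ v_1=1\}.$$

For $c=zv/n$, use

$$P_{\nu,c}(a)=\big[e_{m,z}(a_1)+e_{m,z}(-a_1)\big]\prod_{h=2}^M\Big(\frac{n(a_1+v_ha_h)}{2z}\Big)^2.$$

The first factor selects $z$ and the product selects $v$. The degree is at most $2\nu$, and the norm is at most $2e^{4n}n^{2M}$. ∎

**The matrices.** Bands with $p_i<N^{-2}$ get zero columns and are declared vacant. Sort the other bands by decreasing $p_i$ and deal them cyclically to the $L$ types. A band has a zero column in every type but its own.

For each *layer* $q=1,\dots,Q-2$, let $\nu_q=(Q-q-1)n_0$. Each type has one *group* $(q,c)$ for every layer $q$ and node $c\in\mathcal C_{\nu_q}$. Deal the type's bands cyclically to these groups, again in decreasing order of $p_i$.

Draw independent labels $u_i$ uniformly from $[0,1]$. A band $i$ in group $(q,c)$ receives the column

$$\psi_i=(1+\eta^qu_i)\,c. \tag{8}$$

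These columns lie in the chosen class.

Put $\beta=\ln(1/\eta)/(1+\varepsilon)$. A subset of a group is *likely* if its prior probability of being that group's occupied set is at least $e^{-\beta}$. Each group has at most $e^\beta$ likely subsets.

Let $R_{q,c}$ be obtained from $P_{\nu_q,c}$ by dividing its homogeneous part of degree $s$ by $s$, for every $s$. For a given type, write $S(P)=\sum_{i\in\Omega}P(\psi_i)$. Lemma 2 below supplies estimates $\widehat S(P)$.

**Algorithm 1: Layered occupancy recovery (run for each type)**

1. Set $\widehat\Omega=\emptyset$. For each $c\in\mathcal C_{\nu_1}$, let $t_c$ be the integer nearest to $\widehat S(P_{\nu_1,c})$.
2. For $q=1,\dots,Q-2$:
   - For each $c\in\mathcal C_{\nu_q}$, compute
   $$\widehat u_{q,c}=\eta^{-q}\Big[\widehat S(R_{q,c})-\sum_{i\in\widehat\Omega}R_{q,c}(\psi_i)-\sum_{c'\in\mathcal C_{\nu_1}}t_{c'}R_{q,c}(c')\Big].$$
   - In each group $(q,c)$, select the likely subset whose label sum is nearest to $\widehat u_{q,c}$.
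   - Add the selected subsets to $\widehat\Omega$, and subtract their sizes from the corresponding $t_c$.
3. Return $\widehat\Omega$.

### B. Correctness of the Proposed Approach

**Theorem 1.** *In the model of Section II, suppose that $NN_0\le C_0K$ for a constant $C_0$. For either class, Algorithm 1 recovers $\Omega$ with probability tending to one, using $J=LJ_0$ SUs, where*

$$\ln J=(1+o(1))(1+\varepsilon)\frac Q{Q-2}\,\Lambda.$$

*Hence, for every fixed $\delta>0$, there are deterministic matrices in the class for which $e^{(1+\delta)\Lambda}$ SUs suffice.*

*Remark 1.* The noise condition says that the sensing SNR is bounded below. It holds for any fixed $N_0$ when a constant fraction of the bands is occupied. The construction relies on the exact signal law and on weights as fine as those in (8). Its purpose is to establish the limit, and we do not propose it as a practical receiver.

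The proof uses the following estimate.

**Lemma 2.** *There are estimates $\widehat S$ with the following property, uniformly in the labels. With probability $1-o(1)$, for all types, all layers $q$, and all admissible $P$ of degree at most $2\nu_q$,*

$$|\widehat S(P)-S(P)|\lesssim\|P\|\,\eta^{q+1}.$$

*Proof.* When a decreasing nonnegative sequence is dealt cyclically, each pile sums to at most the average pile plus the largest term. Each type therefore has at most $\lceil N/L\rceil$ bands, of total probability at most $k+1/2$. By Chernoff's bound and (3), with probability $1-o(1)$ every type has at most $2k$ occupied bands. Fix such an $\Omega$.

By (2), an observation of a type with matrix $\Psi$ satisfies

$$\phi(t):=\mathbb E\cos\langle t,y\rangle=e^{-N_0\|\Psi^Tt\|^2/2-f(t)},\qquad f(t)=\sum_{i\in\Omega}\ln\big(1+\langle t,\psi_i\rangle^2\big).$$

On $[-\rho,\rho]^M$ we have $|\langle t,\psi_i\rangle|\le2M\rho$. With the noise condition, this gives $\phi(t)\ge e^{-O(k\rho^2)}=e^{-O(n)}$.

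Estimate $\phi$ by its sample mean on the grid $(\rho/n)\{-n,\dots,n\}^M$. By Hoeffding's inequality, all errors, over all types, are at most $n\eta^Q$, except with probability at most $2L(2n+1)^Me^{-n^2/2}=o(1)$. Taking logarithms and removing the known noise term gives $f$ on the grid with error $\lesssim\eta^Q$.

Let $F$ be the Taylor polynomial of $f$ of degree $2n$. On the grid,

$$|f-F|\le2k(2M\rho)^{2n+2}\lesssim\eta^Q.$$

Tensor-product interpolation and (7) therefore give every coefficient of $t\mapsto F(\rho t)$ with error $\lesssim\eta^Q$. For a multi-index $\alpha$ of even degree $s\in[2,2n]$, that coefficient is

$$(-1)^{s/2+1}\,\frac2s\,\frac{s!}{\alpha!}\,\rho^s\sum_{i\in\Omega}\psi_i^\alpha.$$

We thus obtain $\sum_{i\in\Omega}\psi_i^\alpha$ with error $\lesssim\eta^Q\rho^{-s}$. For $s\le2\nu_q$, we have $\eta^Q\rho^{-s}\le\eta^{q+1}$. Extend these estimates linearly to define $\widehat S$. ∎

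*Proof of Theorem 1.* The formula for $\ln J$ follows from (6) and $\ln L=o(\Lambda)$. A discarded band is occupied with total probability at most $1/N$. Assume the event of Lemma 2 when analyzing the estimates.

*Counts.* For $0\le\theta\le1$,

$$|(1+\theta)^s-1|\le2^s\theta,\qquad |(1+\theta)^s-1-s\theta|\le2^s\theta^2. \tag{9}$$

All nodes in use belong to $\mathcal C_{\nu_1}$. By (8), (9) and Lemma 1, $\widehat S(P_{\nu_1,c})$ differs by $\lesssim\eta$ from the number of occupied bands at node $c$, over all layers. Step 1 therefore finds these numbers exactly.

*Label sums.* Suppose that the layers before $q$ have been decoded correctly. By (9), for every node $c'$,

$$\big|R_{q,c}((1+\theta)c')-R_{q,c}(c')-\theta P_{\nu_q,c}(c')\big|\lesssim\theta^2.$$

Step 2 removes the earlier layers exactly. It also removes the terms $R_{q,c}(c')$ of all remaining occupied bands. In layer $q$, the linear term survives only at $c'=c$, and the remainders total $\lesssim\eta^{2q}\le\eta^{q+1}$. Later layers and the estimation error contribute $\lesssim\eta^{q+1}$. Hence, for a constant $C$ independent of the labels,

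$$\Big|\widehat u_{q,c}-\sum_{i\in\Omega\cap\text{group }(q,c)}u_i\Big|\le\Delta:=e^{Cn}\eta. \tag{10}$$

*The true subsets are likely.* The number $\Gamma$ of groups per type satisfies

$$\Gamma=\sum_{h=1}^{Q-2}|\mathcal C_{hn_0}|\ge(1-o(1))\frac{A(2n_0)^d(Q-2)^{d+1}}{d+1}.$$

By (4) and (6), $\Gamma\ln(1/\eta)\ge(1-o(1))(1+\varepsilon)^{d+1}H/L$. Since $d\ge1$, cyclic dealing gives every group an entropy of at most

$$\frac{H/L+\ln2}{\Gamma}+\ln2\le(1+o(1))\frac\beta{1+\varepsilon}.$$

This entropy is the mean of the negative log-probability of the group's occupied set. That variable is a sum of independent terms in $[0,2\ln N]$. By Chernoff's bound, it exceeds $\beta$ with probability at most $\exp(-c_\varepsilon\beta/\ln N)$ for some $c_\varepsilon>0$. By (5), this is $o(1/N)$. There are at most $N$ nonempty groups, so all true subsets are likely with probability $1-o(1)$.

*No competing subset is close.* Fix $\Omega$. For any other subset of a group, the difference between its label sum and the true one has density at most one. The probability that some likely competitor, in some group, comes within $2\Delta$ is therefore at most

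$$4\Delta Ne^\beta\lesssim\eta^{\varepsilon/(1+\varepsilon)},$$

which tends to zero. Outside these events, (10) makes every selection correct, by induction on $q$.

Finally, some deterministic choice of labels does at least as well as the average. Taking $\varepsilon$ small and $Q$ large proves the last assertion. ∎

### C. A Matching Lower Bound for Every Design

**Theorem 2.** *In the model of Section II, fix $\varepsilon\in(0,1/2)$ and let $N_0\ge0$ be arbitrary. Suppose that the $L$ matrices belong to one of the two classes and that*

$$\ln J\le(1-2\varepsilon)\Lambda.$$

*Then the probability of exact recovery tends to zero, uniformly over the matrices, the assignment of types, and the decoder.*

*Remark 2.* Random matrices independent of the signals and noise are covered by conditioning. Mean powers that depend on the band and the type are also covered, since they can be absorbed into the column weights.

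We will partition the supports into too few cells, such that supports in the same cell are indistinguishable. The count resembles the pigeonhole argument for equal power sums in the Prouhet–Tarry–Escott problem [10].

**Lemma 3.** *Suppose that, for a fixed $c>0$, the supports can be partitioned into at most $e^{(1-c)H}$ cells. Suppose also that, within each cell, the laws of $(y_1,\dots,y_J)$ are at total variation distance $o(1)$, uniformly. Then every decoder succeeds with probability $o(1)$.*

*Proof.* The variable $-\ln\pi(\Omega)$ has mean $H$. Splitting the bands at $p_i=N^{-2}$ bounds its variance by

$$\sum_ip_i\ln^2(1/p_i)\le4(K+1)\ln^2N=o(H^2).$$

Hence $\pi(\Omega)\le e^{-(1-c/2)H}$ with probability $1-o(1)$.

Replace the law of the data in each cell by that of one representative. This changes the success probability by $o(1)$. The conditional success probabilities of the supports in a cell now sum to at most one. The overall success probability is therefore at most $o(1)+e^{(1-c)H}e^{-(1-c/2)H}=o(1)$. ∎

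The next lemma shows that a few occupied bands act as Gaussian noise for all the others, whatever the column weights. Put

$$b=\lceil k/\ln^2N\rceil,\qquad b'=be^{-M/2}/2,\qquad \tau=M^3/b'=k^{-1+o(1)}.$$

Fix a type and a support $\Omega$. Choose $B_1\subset\Omega$ to index a basis of the span of the occupied columns, of maximum volume. This is a barycentric spanner in the sense of [11]. Remove $B_1$ and repeat, obtaining $B_1,\dots,B_b$. Break ties by a fixed rule, and use the empty basis when the span is zero. Let $T=\Omega\setminus\bigcup_hB_h$.

**Lemma 4.** *There is a matrix $V$ of full column rank such that $\psi_i=Va_i$ with $\|a_i\|^2\le\tau$ for all $i\in T$. An observation of this type is within total variation distance $e^{-b'/4}$ of*

$$V\Big(G+\sum_{i\in T}a_ix_i\Big)+\zeta.$$

*Here $G$ is standard Gaussian, and $G$, $\zeta$ and the amplitudes $x_i$ are independent. Both $V$ and the law of $\zeta$ depend only on the type and on $B_1,\dots,B_b$.*

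*Proof.* By Cramer's rule and maximality, every column still present at step $h$ is a combination of the columns in $B_h$ with coefficients in $[-1,1]$. Take $V=(\sqrt{b'}/M)[\psi_i]_{i\in B_b}$. The bound on $a_i$ follows.

Let $\Sigma_h=\sum_{i\in B_h}\psi_i\psi_i^T$. By Cauchy–Schwarz, $\psi_i\psi_i^T\preceq M\Sigma_h$ for $i\in B_b$ and $h\le b$. Hence $\Sigma_b\preceq M^2\Sigma_h$.

Call $B_h$ good if all its fading coefficients are at least one. These events are independent, and each has probability at least $e^{-M/2}$. By Chernoff's bound, at least $b'$ bases are good, except with probability $e^{-b'/4}$.

Condition on that event. Given their fading coefficients, the bands in the bases contribute a Gaussian vector with covariance at least $b'\Sigma_b/M^2=VV^T$. Write this vector as $VG$ plus an independent remainder. Let $\zeta$ be that remainder plus the receiver noise. ∎

We next compare two such laws. A bound in total variation alone would lose the leading constant, so we use the squared Hellinger distance $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over products, and total variation is at most $\mathrm{Hel}$.

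For $U\ge1$, let $\tilde x$ have the characteristic function (2) with the integral restricted to $|v|\le U$. The omitted part is compound Poisson with rate at most $2e^{-U}$. Hence $x$ and $\tilde x$ can be coupled to differ with probability at most $2e^{-U}$.

**Lemma 5.** *Let $\mathcal P_T$ be the law of $G+\sum_{i\in T}a_i\tilde x_i$, with independent summands. Define $v_s(T)=U^{s/2}\sum_{i\in T}a_i^{\otimes s}$. For any finite sets $T,T'$,*

$$\mathrm{Hel}^2(\mathcal P_T,\mathcal P_{T'})\le\sum_{s=2,4,\dots}\|v_s(T)-v_s(T')\|_F^2.$$

*Proof.* First restrict the jump measure $e^{-|v|}dv/|v|$ to $\kappa<|v|\le U$, making it finite. Let $\mu_0$ be the sum over $i\in T$ of its images under $v\mapsto va_i$. Define $\mu_1$ in the same way for $T'$.

For $0\le\theta\le1$, let $W_\theta$ be the compound Poisson law with jump measure $(1-\theta)\mu_0+\theta\mu_1$. Let $\gamma$ be the standard Gaussian density and put $p_\theta=\gamma*W_\theta$. Let $\sigma$ be $\mu_1-\mu_0$ plus the point mass at zero that makes its total mass vanish. Differentiating the convolution exponential gives

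$$\partial_\theta p_\theta=(\gamma*\sigma)*W_\theta.$$

By Cauchy–Schwarz, $(\partial_\theta p_\theta)^2/p_\theta\le[(\gamma*\sigma)^2/\gamma]*W_\theta$. We integrate and use the moment expansion familiar from Gaussian mixtures [12]:

$$\int\frac{(\partial_\theta p_\theta)^2}{p_\theta}\le\int\frac{(\gamma*\sigma)^2}{\gamma}=\iint e^{\langle z,z'\rangle}d\sigma(z)\,d\sigma(z')=\sum_{s\ge1}\frac1{s!}\Big\|\int z^{\otimes s}d\sigma\Big\|_F^2.$$

Odd terms vanish by symmetry. For even $s$, the inner integral equals $m_sU^{-s/2}(v_s(T')-v_s(T))$, where

$$m_s=2\int_\kappa^Uv^{s-1}e^{-v}dv\le2\min\{(s-1)!,\,U^{s-1}\}.$$

Thus $m_s^2\le4\,s!\,U^s$. Since $\sqrt{p_1}-\sqrt{p_0}=\int_0^1\partial_\theta p_\theta/(2\sqrt{p_\theta})\,d\theta$, another application of Cauchy–Schwarz proves the bound for $p_0$ and $p_1$.

As $\kappa\downarrow0$, the compound Poisson laws converge weakly, so their Gaussian convolutions converge pointwise. Fatou's lemma finishes the proof. ∎

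*Proof of Theorem 2.* Take $U=\Lambda$ and $\lambda'=(1-\varepsilon)\lambda$. By (5), $U\tau=e^{-(1+o(1))\lambda}\le e^{-\lambda'}$ for large $N$. For the vectors of Lemma 4,

$$\|v_s(T)\|_F\le Ne^{-\lambda's/2}. \tag{11}$$

Given the bases, $v_s(T)$ lies in a fixed linear space of dimension at most $D_s$. For real matrices, $D_s=\binom{M+s-1}{s}$, the dimension of the symmetric tensors. For weighted sign matrices, $D_s=2^{M-1}$, because the $a_i$ lie on that many fixed lines. In both cases,

$$\sum_{\text{even }s\le r}D_s=O(r^d),\qquad \sum_{\text{even }s\le r}D_s(r-s)\sim\frac{Ar^{d+1}}{d+1}. \tag{12}$$

*The cells.* Put $\delta=Ne^{-\lambda'r/2}$. For even $s\le r$, the ball (11) has a $\delta$-net of at most $(3e^{\lambda'(r-s)/2})^{D_s}$ points. Place two supports in the same cell if, for every type, they have the same bases and the same nearest net point to each such $v_s$.

The number of choices of bases is at most $(N+1)^{LbM}=e^{o(H)}$. By (12) and (4), the logarithm of the number of cells is at most

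$$o(H)+(1+o(1))\,L\,\frac{A\lambda'r^{d+1}}{2(d+1)}=(1-\varepsilon+o(1))H.$$

*Indistinguishability.* For two supports in one cell, Lemma 5 and (11) give, for every type,

$$\mathrm{Hel}^2(\mathcal P_T,\mathcal P_{T'})\le2r\delta^2+4N^2\sum_{s>r}e^{-\lambda's}\le(2r+8)\delta^2.$$

The two supports share $V$ and the law of $\zeta$. Multiplying by $V$ and adding $\zeta$ cannot increase the distance. Including the approximation in Lemma 4 and the truncation of jumps, the laws of all $J$ observations are within total variation distance

$$2Je^{-b'/4}+4JNe^{-U}+\sqrt{J(2r+8)\delta^2}. \tag{13}$$

The first term tends to zero because $b'=k^{1-o(1)}$ and $\ln J\le k^{1/2+o(1)}$. The second is at most $4Ne^{-2\varepsilon\Lambda}$. The square of the third is at most $(2r+8)N^2e^{-\varepsilon\Lambda}$. Both tend to zero by (5), and Lemma 3 applies. ∎

**Corollary 1.** *Consider the model of Section II without assuming (3). If $J\le N^{O(1)}$ and the success probability is bounded away from zero, then $L\ge K/(\ln N)^{O(1)}$.*

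*Proof.* Otherwise (3) holds along a subsequence. There $\ln J=o(\Lambda)$ by (5), which contradicts Theorem 2. ∎

## V. Evaluating the Roles of Fading and Weighting

The same argument measures the loss when either ingredient is removed.

**Proposition 1.** *Under the assumptions of Section II, for any $N_0\ge0$, every decoder succeeds with probability $o(1)$ in each of the following cases.*

1. *Fading is removed, so that $g_{j,i}=\sqrt2$, and for a fixed $\varepsilon\in(0,1)$,*
$$\ln J\le(1-\varepsilon)\frac{4H}{LM(M+1)}.$$
2. *Fading is retained, $M\ge2$, the nonzero columns of each matrix have equal Euclidean norm, and for a sufficiently small constant $c_M>0$,*
$$\ln J\le c_M(H/L)^{1/M}(\ln k)^{1-1/M}.$$

*Proof.* For case 1, record only $B_1$ for each type. In the coordinates of that basis, the noiseless observation is Gaussian. Its covariance is at least $I$ and has Frobenius norm at most $2MN$.

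Put $X=4H/(LM(M+1))$ and quantize this covariance with a $\delta$-net, where $\delta=e^{-(1-\varepsilon/2)X/2}$. The logarithm of the number of cells is at most

$$L\,\frac{M(M+1)}2\ln\frac1\delta+O(L\ln N)=(1-\varepsilon/2+o(1))H.$$

For centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$, the two Kullback–Leibler divergences sum to

$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$

Within a cell, the divergence over all SUs is therefore at most $2J\delta^2\to0$. Pinsker's inequality and Lemma 3 give the claim.

For case 2, repeat the proof of Theorem 2 with an even integer $r\sim c\,(H/(L\ln k))^{1/M}$, and with $\lambda'=(\ln k)/3$ and $U=\lambda'r$. Choose $c_M$ so that $\ln J\le U/2$. Since $U\tau\le k^{-1/2+o(1)}$, the bound (11) still holds.

On a sphere centered at zero, every even polynomial of degree at most $r$ agrees with a homogeneous polynomial of degree $r$. Hence the whole vector $(v_2,v_4,\dots,v_r)$ lies in a fixed space of dimension $O(r^{M-1})$. Its norm is at most $N$ by (11).

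Use one $\delta$-net for this vector, with $\delta=Ne^{-U/2}$. The logarithm of its size is $O(r^M\ln k)$, which is at most $H/(2L)$ for small $c$. The bound (13) remains valid and tends to zero, so Lemma 3 applies. ∎

The table summarizes the results. Its equalities assume the SNR condition of Theorem 1.

| Signals and matrices | Least $\ln J$, with $k=K/L$ |
|---|---|
| No fading, any real matrices | at least $k^{1-o(1)}$ |
| Fading, weighted sign matrices | $k^{1/2+o(1)}$ |
| Fading, equal-norm columns, $M\ge2$ | at least $k^{1/M-o(1)}$ |
| Fading, any real matrices | $k^{1/(M+1)+o(1)}$ |

With weighted signs, each added branch divides $\ln J$ by $\sqrt2$ asymptotically. With real entries, each added branch lowers the power of $k$.

## VI. Conclusions

For a fixed number of branches and independent Rayleigh-faded signals of known law, we determined the leading term of the logarithm of the number of users needed with $L$ shared matrices. The result assumes that $K/L$ exceeds every power of $\ln N$ and that the sensing SNR is bounded below.

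In this setting, the consistency statement of [1] extends to a single shared matrix and a single measurement per user. The price is a stretched-exponential number of users, and no choice of weights or decoder lowers the leading constant of its logarithm. A polynomial number of users requires nearly as many distinct matrices as occupied bands. The threshold under uncertain powers or limited weight precision remains open.
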